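\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\kb}{\bar k}
\newcommand{\Iso}{\operatorname{Iso}}

\title{Last-Iterate Convergence and Equilibrium Selection\\
of Payoff-Gradient Learning in the Double Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
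We prove global last-iterate convergence of payoff-gradient learning in the
sealed-bid double auction between a buyer and a seller, and we show that
learning selects equilibria with few prices. Types are continuous and may be
asymmetric and affiliated. Starting from an arbitrarily fine price grid, each
trader moves the cutoffs between her offers along her own payoff gradient, in
her own metric, and withdraws offers that the other side no longer matches.
From every initial state the strategies converge to an exact Bayes--Nash
equilibrium. From almost every initial state this equilibrium is coarse: all
offers, apart from a probability $\eta$, are made at $O(\log(1/\eta))$ prices,
uniformly in the grid. In the uniform model of Chatterjee and Samuelson, at
most seven prices survive. The linear equilibrium, the standard prediction for
this game, is therefore almost never approached, even from starting points
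arbitrarily close to it. For independent types the same conclusions hold for a
discrete natural-gradient algorithm that includes alternating best responses.
The proof orders the cutoffs of both traders in a chain along which the number
of sign changes of the velocity cannot increase. Stability of the limit then
forces an inequality between adjacent prices that fine equilibria violate.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
%=====================================================================

The sealed-bid double auction of \citet{cs83} is the basic model of trade with
private information on both sides. A buyer and a seller submit offers, and they
trade at a price between the two if the bid is at least the ask. With uniform
types and the midpoint price, the game has an equilibrium in linear strategies
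that attains the second-best gains from trade \citep{ms83}. It also has a
continuum of other differentiable equilibria and a continuum of step-function
equilibria, whose gains from trade range down to zero \citep{llr89,sw89}.
Equilibrium analysis alone thus says little about how the mechanism performs.

Learning is a natural way to choose among these equilibria, and the available
evidence favors the linear one. \citet{bkop23} find it numerically with
gradient methods and prove local convergence when strategies are restricted to
be linear. A global theory for unrestricted strategies has recently been given
for one-sided markets: \citet{bhh26} show that payoff-gradient learning
converges in first-price auctions and related pricing games. Their theorem
concerns players who share one strategy, in games with one rest point. In the
double auction the players have different roles and there are many rest points.

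We prove convergence for a buyer and a seller who learn independently, and we
describe what they learn. The answer is not the linear equilibrium. However
many prices the traders start with, learning almost surely concentrates their
offers on a few of them.

\paragraph{A motivating example: uniform types.}
Let the value $v$ and the cost $c$ be independent and uniform on $[0,1]$, and
let trade take place at the midpoint of the offers. Suppose that both traders
use the prices $p_1<\dots<p_N$. Let $v_j$ be the lowest value that bids $p_j$,
and $c_j$ the highest cost that asks $p_j$. A buyer who raises her bid from
$p_j$ to $p_{j+1}$ gains the sellers between $c_j$ and $c_{j+1}$, and pays more
to those below $c_j$. She is indifferent at the value
\[
\hat v_{j+1}=p_{j+1}+\frac{p_{j+1}-p_j}{2}\cdot\frac{c_j}{c_{j+1}-c_j}.
\]
A similar formula holds for the seller. Each cutoff therefore responds to just
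two cutoffs of the other trader, its neighbors in the list
\begin{equation}\label{eq:chain}
c_1,\ v_2,\ c_2,\ v_3,\ \dots,\ c_{N-1},\ v_N .
\end{equation}
This chain structure is the source of convergence. The formula also shows a
positive feedback: a price that attracts more sellers attracts more buyers,
which in turn attracts more sellers. This feedback is the source of selection.

To see its strength, consider the equilibria
\[
p_j=\frac{N+2j}{4N+2},\qquad c_j=\frac{3j}{4N+2},\qquad v_j=\frac{N-1+3j}{4N+2},
\]
which converge to the linear equilibrium as $N\to\infty$. There is a
perturbation, shifting types toward every second price, that each best response
multiplies by $N/3$ to first order. The closer one of these equilibria is to
the linear one, the more strongly the perturbation is amplified.

\paragraph{Results.}
A \emph{menu} is a finite set of prices, and a state consists of a menu and the
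cutoffs of both traders. The traders simultaneously move their cutoffs along
their payoff gradients. When one side stops using a price, the other side
withdraws from it. We allow every positive, smooth, affiliated joint density,
and every pricing rule that puts a weight $k\in(0,1)$ on the bid.
\begin{enumerate}
\item \emph{Convergence.} From every initial state, and in every typewise
metric, the cutoffs converge. The limit is an exact Bayes--Nash equilibrium of
the game with unrestricted real offers (Theorem~\ref{thm:main}).
\item \emph{Selection.} From almost every initial state the limit is stable,
and every stable equilibrium is coarse. The probabilities of its prices decay
geometrically, with constants that do not depend on the initial menu
(Theorem~\ref{thm:selection}). With uniform types and $k=\frac12$, a stable
equilibrium has at most seven prices, and five can occur
(Corollary~\ref{cor:uniform}).
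\item \emph{Computation.} For independent types, both results hold for
projected natural-gradient ascent with constant steps, and for alternating best
responses (Theorem~\ref{thm:discrete}).
\end{enumerate}

\paragraph{Method: sign changes instead of comparison.}
In the games of \citet{bhh26}, errors are transported across types and damped,
and a comparison principle controls them. In the double auction the
corresponding equation has an ill-posed linearization
(Proposition~\ref{prop:illposed}). We work with cutoffs instead. After a change
of signs, each entry of \eqref{eq:chain} is pushed up by its two neighbors. The
number of sign changes of the velocity along the chain then cannot increase, as
in the theorem of \citet{smillie84} on tridiagonal systems. The first cutoff is
eventually monotone, and its convergence propagates to the others. Selection
comes from the $2\times2$ diagonal blocks of the Jacobian. Combined with the
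equilibrium equations, they force the pooling intervals of a stable equilibrium
to grow geometrically from one price to the next.

\paragraph{Scope: cutoffs and withdrawal.}
Gradients are exact, and withdrawal is immediate. Immediate withdrawal is
automatic under best responses, and for the gradient flow it is a modeling
choice. It does not cause the instability of fine equilibria, which is a local
property on a fixed menu. We also let the traders drop an extreme price once
the interval of types that use it is shorter than a tolerance $\tau$. Every
small $\tau>0$ is allowed, and our bounds do not depend on it. The choice
$\tau=0$ is allowed for all but finitely many $k$.

\paragraph{Related work.}
Step-function equilibria were constructed by \citet{llr89}, and \citet{kadan07}
studies equilibria with affiliated private values. Evolutionary selection in
bargaining has been studied mostly under complete information
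\citep{young93,agastya04}. \citet{dawid99} finds that a genetic algorithm is
attracted to single-price states. \citet{ss07} allow private values, and show
that a process driven by ex post regret selects a tougher version of the linear
strategies. Recent work on gradient learning in first-price auctions includes
\citet{blopw25}, \citet{azl26} and \citet{bdbaps26}. The idea of running
gradient ascent on cutoffs is taken from \citet{kss24}, who use it for regret
guarantees in first-price auctions.

Our tools are known. Counting sign changes goes back to Sturm; see
\citet{matano82}, \citet{smillie84} and the survey of \citet{ms19}. The
avoidance of unstable fixed points follows the approach of \citet{lee19} and
\citet{mrs20}. The contribution is to find the chain in the double auction, to
carry these tools through changes of the menu, and to determine the shape of
the stable equilibria. To our knowledge, no global convergence theorem was
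known for gradient or best-response learning in this game with continuous
types.

%=====================================================================
\section{The double auction}\label{sec:model}
%=====================================================================

This section introduces the game and the dynamics, and explains why the methods
for one-sided auctions do not apply.

\subsection{The payoff field}

A buyer has a private value $v$ and a seller a private cost $c$, with joint
density $f$ on $[0,1]^2$. Each trader submits a real offer or abstains. Fix
$k\in(0,1)$ and put $\kb=1-k$. If the bid is at least the ask, they trade at
$k$ times the bid plus $\kb$ times the ask. The buyer then earns her value minus
the price, and the seller earns the price minus his cost. Otherwise both earn
zero.

A \emph{menu} is a set $P=\{p_1<\dots<p_N\}\subset(0,1)$ with $N\ge1$. A
\emph{feasible profile} on $P$ is a list of cutoffs with
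\begin{equation}\label{eq:feasible}
p_1=v_1<\dots<v_N<1,\qquad 0<c_1<\dots<c_N=p_N,\qquad c_j\le p_j\le v_j .
\end{equation}
Put $v_{N+1}=1$ and $c_0=0$. The buyer bids $p_j$ when her value lies between
$v_j$ and $v_{j+1}$, and abstains below $v_1$. The seller asks $p_j$ when his
cost lies between $c_{j-1}$ and $c_j$, and abstains above $c_N$. Thus no type
risks a loss, and every type that can trade at a profit makes an offer. The
free cutoffs, in the order \eqref{eq:chain}, form a vector $z\in\R^{2N-2}$.

For $1\le j<N$ write $\Delta_j=p_{j+1}-p_j$ and $q_j=kp_j+\kb p_{j+1}$, and let
\[
Y(v,c)=\int_0^cf(v,s)\,ds,\qquad X(v,c)=\int_v^1f(u,c)\,du .
\]
A buyer of value $v$ who raises her bid from $p_j$ to $p_{j+1}$ gains, weighted
by the density of her value,
\begin{equation}\label{eq:gain}
(v-p_{j+1})\bigl(Y(v,c_{j+1})-Y(v,c_j)\bigr)-k\Delta_jY(v,c_j).
\end{equation}
Raising $v_{j+1}$ makes the marginal type forgo this gain. The seller's case is
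analogous. The derivatives of the ex ante payoffs of the buyer in $v_{j+1}$ and
of the seller in $c_j$ are therefore
\begin{equation}\label{eq:field}
\begin{aligned}
G^B_j&=(v_{j+1}-q_j)\,Y(v_{j+1},c_j)-(v_{j+1}-p_{j+1})\,Y(v_{j+1},c_{j+1}),\\
G^S_j&=(p_j-c_j)\,X(v_j,c_j)-(q_j-c_j)\,X(v_{j+1},c_j).
\end{aligned}
\end{equation}
These are the components of the \emph{payoff field} $G(z)$. A \emph{rest point}
is a feasible profile with $G(z)=0$. On a menu with one price, the only
feasible profile is a rest point.

\subsection{Assumptions}

\begin{assumption}\label{ass:density}
The density satisfies:
\begin{enumerate}
\item[(A1)] $f$ is positive and continuously differentiable on $[0,1]^2$;
\item[(A2)] $f(v,c)f(v',c')\ge f(v,c')f(v',c)$ whenever $v\le v'$ and $c\le c'$.
\end{enumerate}
\end{assumption}

Condition (A2) is affiliation, and it holds for independent types. It is used
only in the next proposition.

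\begin{proposition}[Rest points are equilibria]\label{prop:equilibrium}
Under Assumption~\ref{ass:density}, every rest point is a Bayes--Nash
equilibrium: no type gains by abstaining or by submitting any other real offer.
\end{proposition}

\subsection{Learning dynamics}

Fix an initial menu $P_0$, for instance a fine grid, and a tolerance $\tau\ge0$
with $P_0\subset(\tau,1-\tau)$. For $P\subseteq P_0$, the \emph{states} on $P$
are the feasible profiles with $c_1>\tau$ and $v_N<1-\tau$. They form a set
$\cK_P$. On $\cK_P$ the cutoffs follow
\begin{equation}\label{eq:GF}
\dot v_{j+1}=\varphi^B_j(v_{j+1})\,G^B_j(z),\qquad
\dot c_j=\varphi^S_j(c_j)\,G^S_j(z)\qquad(1\le j<N).\tag{GF}
\end{equation}
The \emph{weights} $\varphi$ are the inverse of a typewise Riemannian metric.
They may differ across traders, cutoffs and menus. Neither trader needs to know
the weights of the other.

A price $p_j$ is \emph{abandoned} by the buyer if $v_j=v_{j+1}$ or
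$v_j\ge1-\tau$. It is abandoned by the seller if $c_j=c_{j-1}$ or $c_j\le\tau$.
An abandoned price is \emph{withdrawn}: we delete $p_j$, $v_j$ and $c_j$,
renumber, and reset $v_1$ and $c_N$ to the lowest and the highest remaining
price. If several prices are abandoned, we withdraw the lowest and check again.
The flow then continues on the smaller menu.

For $\tau=0$, withdrawal weakly benefits every type whose offer changes. For
example, if no buyer bids an interior price $p_j$, the sellers who ask $p_j$
move to $p_{j+1}$. They make the same trades at a higher price.

\begin{assumption}\label{ass:dynamics}
The weights and the tolerance satisfy:
\begin{enumerate}
\item[(G1)] every weight is positive and continuously differentiable on $[0,1]$;
\item[(G2)] either $\tau>0$, or no menu $\{p_1<\dots<p_m\}\subseteq P_0$ with
$m\ge2$ satisfies one of the equations
\begin{equation}\label{eq:degenerate}
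\frac{X(p_m,0)}{X(p_1,0)}=\prod_{i<m}\frac{p_i}{q_i},\qquad
\frac{Y(1,p_1)}{Y(1,p_m)}=\prod_{i<m}\frac{1-p_{i+1}}{1-q_i}.
\end{equation}
\end{enumerate}
\end{assumption}

Both products are strictly monotone in $k$. Given $f$ and $P_0$, condition (G2)
with $\tau=0$ therefore excludes finitely many values of $k$. Its role is to
prevent an extreme price from fading out without ever being abandoned.

\subsection{Two obstructions}

The first obstruction is that the dynamics on smooth strategies behaves badly.
Take $f\equiv1$ and $k=\frac12$. Let $\mathsf v(t,p)$ and $\mathsf c(t,p)$ be the
inverses of smooth increasing offer functions. If every type moves its offer
along its interim payoff derivative, as in \citet{bhh26}, then
\begin{equation}\label{eq:pde}
\mathsf v_t=-\mathsf v_p\bigl((\mathsf v-p)\mathsf c_p-\tfrac12\mathsf c\bigr),\qquad
\mathsf c_t=-\mathsf c_p\bigl(\tfrac12(1-\mathsf v)-(p-\mathsf c)\mathsf v_p\bigr).
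\end{equation}
The linear equilibrium is $\mathsf v=\frac32p-\frac18$ and
$\mathsf c=\frac32p-\frac38$ on $[\frac14,\frac34]$.

\begin{proposition}[Unbounded growth rates]\label{prop:illposed}
The linearization of \eqref{eq:pde} at the linear equilibrium preserves pairs
of polynomials of degree at most $d$. Its eigenvalues on this space are
$\frac34(i-4)$ and $-\frac34(i+2)$ for $0\le i\le d$.
\end{proposition}

Perturbations of degree at most three decay, which is consistent with the local
convergence of linear strategies in \citet{bkop23}. From degree five on there
are growing modes, and their rates are unbounded.

The second obstruction is that rest points exist on arbitrarily large menus.
Convergence alone therefore selects nothing.

\begin{proposition}[Ladder equilibria]\label{prop:ladder}
Let $f\equiv1$, $N\ge2$ and $\Delta=1/(2N+1)$. Then
\[
p_j=(\kb N+j)\Delta,\qquad c_j=(1+\kb)j\Delta,\qquad v_j=1-(1+k)(N+1-j)\Delta
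\]
is a rest point.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:model}.

%=====================================================================
\section{Global convergence}\label{sec:convergence}
%=====================================================================

This section shows that the dynamics converges from every state.

\begin{theorem}[Global last-iterate convergence]\label{thm:main}
Let Assumptions~\ref{ass:density} and~\ref{ass:dynamics} hold, and take any
initial state in $\cK_{P_0}$.
\begin{enumerate}
\item[(i)] \emph{Solution.} The dynamics has a unique solution for all $t\ge0$.
Its menu is never empty and is constant from some time on.
\item[(ii)] \emph{Convergence.} All cutoffs on the final menu converge, and the
limit is a rest point. It is thus a Bayes--Nash equilibrium, and it has a
positive probability of trade.
\end{enumerate}
\end{theorem}

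The theorem requires no symmetry between the traders, no relation between their
learning rates, and no condition on hazard rates or virtual values.

\paragraph{Proof outline.}
By \eqref{eq:field}, the only off-diagonal entries of the Jacobian $DG$ are
\begin{equation}\label{eq:jacobian}
\begin{aligned}
\frac{\partial G^B_j}{\partial c_j}&=(v_{j+1}-q_j)f(v_{j+1},c_j),&
\frac{\partial G^B_j}{\partial c_{j+1}}&=-(v_{j+1}-p_{j+1})f(v_{j+1},c_{j+1}),\\
\frac{\partial G^S_j}{\partial v_{j+1}}&=(q_j-c_j)f(v_{j+1},c_j),&
\frac{\partial G^S_j}{\partial v_j}&=-(p_j-c_j)f(v_j,c_j).
\end{aligned}
\end{equation}
Let $\Sigma$ be the diagonal matrix that multiplies both $c_j$ and $v_{j+1}$ by
$(-1)^j$. Then
\[
J(z)=\Sigma\,DG(z)\,\Sigma
\]
is tridiagonal with nonnegative off-diagonal entries. Consequently the vector
$\Sigma\dot z$ never gains sign changes, and its first entry can reverse its
sign only finitely often (Lemma~\ref{lem:signs}). So $c_1$ converges. Its
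first-order condition then determines the limit of $v_2$, whose first-order
condition determines the limit of $c_2$, and so on
(Lemma~\ref{lem:propagation}). Appendix~\ref{app:main} gives the details.

%=====================================================================
\section{The limit has few prices}\label{sec:selection}
%=====================================================================

This section describes the equilibria that are reached with positive
probability.

At a rest point, \eqref{eq:field} gives $c_j<p_j$ and $v_{j+1}>p_{j+1}$ for
$1\le j<N$. The entries of $J(z)$ next to the diagonal are then positive, so
$J(z)$ is similar to a symmetric matrix. Let $\lambda(z)$ be its largest
eigenvalue.

\begin{definition}[Stability]
A rest point is \emph{stable} if $N=1$ or $\lambda(z)\le0$, and \emph{unstable}
otherwise.
\end{definition}

This notion involves neither the weights nor the withdrawal rule.

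\begin{theorem}[Selection]\label{thm:selection}
Let Assumptions~\ref{ass:density} and~\ref{ass:dynamics} hold.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every initial state in $\cK_{P_0}$, the limit is
stable. Conversely, a rest point in $\cK_P$ with $\lambda<0$ attracts all nearby
states on $P$.
\item[(b)] There are constants $C\ge1$ and $\rho,\sigma\in(0,1)$, depending
only on $f$ and $k$, such that every stable rest point satisfies
\begin{equation}\label{eq:decay}
\begin{aligned}
v_{j+1}-v_j&\le C\rho^{N-j}&&(2\le j\le N),\\
c_j-c_{j-1}&\le C\rho^{\,j}&&(1\le j\le N-1),\\
p_{j+1}-p_j&\le C\rho^{N}&&(2\le j\le N-2).
\end{aligned}
\end{equation}
Moreover, the seller uses at most two actions on $[0,\sigma]$, and the buyer at
most two on $[1-\sigma,1]$.
\end{enumerate}
\end{theorem}

By \eqref{eq:decay}, an offer outside the $r$ lowest and the $r$ highest prices
has probability $O(\rho^r)$. Hence $O(\log(1/\eta))$ prices carry all offers up
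to probability $\eta$, whatever the initial menu. If the prices in $P_0$ are at
least $\delta$ apart, the third bound gives $N=O(\log(1/\delta))$. The last
claim of (b) keeps the limit at a distance, independent of $P_0$, from any
given equilibrium in which the lowest seller types make continuous and strictly
increasing offers. Refining the grid does not recover such an equilibrium.

\begin{example}[Ladders]\label{ex:ladder}
The rest point of Proposition~\ref{prop:ladder} is stable if and only if
\[
N^2\le1+\frac{2}{k(1-k)} .
\]
For $k=\frac12$ it has $\lambda=(N-3)/(4N+2)$.
\end{example}

Thus the constants in Theorem~\ref{thm:selection} must depend on $k$. Long
ladders are stable only when one trader almost sets the price alone.

\paragraph{Proof idea.}
For (a), the states that remain near an unstable rest point form a null set,
and neither the flow nor a withdrawal maps a set of positive measure into a
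null set. For (b), stability of the pair $(c_j,v_{j+1})$ requires, up to a
constant,
\[
(v_{j+1}-q_j)(q_j-c_j)\le(v_{j+1}-v_j)(c_{j+1}-c_j).
\]
Feasibility bounds each factor on the right by a multiple of the corresponding
factor on the left. So each pooling interval is at least a fixed fraction of
the margin of its last type, and the margins change geometrically along the
menu. Appendix~\ref{app:selection} contains the proofs for this section.

\paragraph{Uniform types.}
In the textbook case the number of prices is bounded outright.

\begin{corollary}[At most seven prices]\label{cor:uniform}
Let $f\equiv1$ and $k=\frac12$.
\begin{enumerate}
\item[(a)] Every stable rest point has at most seven prices. If abstention is
read as the ask $1$, the seller's strategy has uniform distance at least
$\frac1{36}$ on $[0,\frac16]$ from the linear strategy $\frac14+\frac23c$.
\item[(b)] There is a rest point with five prices and $\lambda<0$.
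\end{enumerate}
Under Assumption~\ref{ass:dynamics}, the conclusions of \textup{(a)} hold for
the limit of the dynamics from almost every state on $P_0$.
\end{corollary}

In particular, almost every small perturbation of a long ladder collapses to at
most seven prices, although the ladder is an exact equilibrium close to the
linear one.

%=====================================================================
\section{Learning in discrete time}\label{sec:discrete}
%=====================================================================

This section proves the same results for an algorithm with constant steps. Let
the types be independent, with distribution functions $F_B,F_S$ and densities
$f_B,f_S$. Put $x_j=1-F_B(v_j)$ and $y_j=F_S(c_j)$. The types that are
indifferent between adjacent actions are $\hat v_1=p_1$, $\hat c_N=p_N$ and
\begin{equation}\label{eq:targets}
\hat v_{j+1}=p_{j+1}+\frac{k\Delta_j\,y_j}{y_{j+1}-y_j},\qquad
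\hat c_j=p_j-\frac{\kb\Delta_j\,x_{j+1}}{x_j-x_{j+1}}\qquad(1\le j<N).
\end{equation}
In these terms,
\begin{equation}\label{eq:natural}
G^B_j=f_B(v_{j+1})(y_{j+1}-y_j)(\hat v_{j+1}-v_{j+1}),\qquad
G^S_j=f_S(c_j)(x_j-x_{j+1})(\hat c_j-c_j).
\end{equation}
So $\hat v-v$ and $\hat c-c$ are natural gradients, in a metric that weights
each cutoff by the probability that the other side quotes its price.

For positive weights $w$, let $\Iso_w$ be the weighted least-squares projection
onto weakly increasing vectors. Minima and maxima below are taken entrywise.

\begin{algorithm}[H]
\KwIn{a state in $\cK_{P_0}$; steps $h_B,h_S\in(0,1]$}
\For{$t=0,1,2,\dots$}{
$v\gets\min\bigl\{1,\ \Iso_w\bigl(v+h_B(\hat v-v)\bigr)\bigr\}$ with $w_j=y_j-y_{j-1}$\;
withdraw the abandoned prices\;
$c\gets\max\bigl\{0,\ \Iso_w\bigl(c+h_S(\hat c-c)\bigr)\bigr\}$ with $w_j=x_j-x_{j+1}$\;
withdraw the abandoned prices\;
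}
\caption{Alternating natural-gradient ascent}\label{alg:natural}
\end{algorithm}

\begin{theorem}[Discrete learning]\label{thm:discrete}
Let the types be independent, and let \textup{(A1)} and \textup{(G2)} hold.
\begin{enumerate}
\item[(a)] Every iterate of Algorithm~\ref{alg:natural} is a state. For
$h_B=h_S=1$ and $\tau=0$, the traders alternately play exact best responses
among all real offers.
\item[(b)] From every initial state, the menu is eventually constant and the
iterates converge to a rest point.
\item[(c)] Let $h_B,h_S<1$ or $h_B=h_S=1$. Then the limit is stable for almost
every initial state, so Theorem~\ref{thm:selection}(b) and, in the uniform case,
Corollary~\ref{cor:uniform}(a) apply to it.
\end{enumerate}
\end{theorem}

The steps need not shrink as the grid is refined.

\paragraph{Proof idea.}
Whenever the projection acts, a price is lost. It is therefore eventually
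inactive, and a round consists of updates of single cutoffs. None of these
creates a sign change in the difference of consecutive iterates. For (c), each
half of a round is piecewise a submersion. See Appendix~\ref{app:discrete}.

%=====================================================================
\section{Conclusion}
%=====================================================================

The cutoffs of a buyer and a seller interact along a chain. This makes
independent learning converge, although the game has a continuum of equilibria.
The traders also attract each other to common prices, and this leaves only
coarse equilibria stable. For the dynamics studied here, the double auction
ends up working like a short list of prices.

Several questions remain open. We have no rate of convergence, and we know only
that the largest stable menu in the uniform case has five, six or seven prices.
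The proof does not cover projected gradient ascent with gradual withdrawal,
under which an abandoned price can return. It also does not cover markets with
more traders, where competition within each side breaks the chain.

\appendix
%=====================================================================
\section{Proofs for Section~\ref{sec:model}}\label{app:model}
%=====================================================================

\paragraph{Reflection.}
The substitution $(v,c,p,k)\mapsto(1-c,1-v,1-p,\kb)$ exchanges the two traders
and reverses the menu. It maps $q_j$ to $1-q_j$ and preserves the assumptions.
We use it to transfer statements from one trader to the other.

\begin{proof}[Proof of Proposition~\ref{prop:equilibrium}]
By reflection it suffices to treat the buyer. A bid below $p_1$ is equivalent
to abstention. Rounding any other bid down to the menu preserves the trades and
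weakly lowers the price. So only abstention and the bids in $P$ matter.

The gain of type $v$ from bidding $p_1$ instead of abstaining has the sign of
$v-v_1$. The gain \eqref{eq:gain} has the sign of
\[
(v-p_{j+1})\Bigl(\frac{Y(v,c_{j+1})}{Y(v,c_j)}-1\Bigr)-k\Delta_j .
\]
The second factor is positive, and it is weakly increasing in $v$ by (A2). The
expression is thus negative for $v\le p_{j+1}$ and strictly increasing for
$v\ge p_{j+1}$. It vanishes at $v_{j+1}$, so it has the sign of $v-v_{j+1}$.
Since the cutoffs increase, the payoff of each type rises along the menu up to
her prescribed action and falls afterwards.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:illposed}]
Put $s=2p-\frac12$. At the equilibrium, $\mathsf v_p=\mathsf c_p=\frac32$,
$\mathsf v-p=s/4$ and $p-\mathsf c=(1-s)/4$, and both brackets in \eqref{eq:pde}
vanish. Perturbations $\phi$ of $\mathsf v$ and $\psi$ of $\mathsf c$ therefore
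satisfy
\[
\phi_t=\tfrac34\bigl(-3\phi+\psi-s\psi_s\bigr),\qquad
\psi_t=\tfrac34\bigl(-3\psi+\phi+(1-s)\phi_s\bigr).
\]
In the monomial basis this operator is block triangular. The block of degree $i$
is $\frac34\bigl(\begin{smallmatrix}-3&1-i\\1-i&-3\end{smallmatrix}\bigr)$, which
has the stated eigenvalues.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
We have $v_j-p_j=k(j-1)\Delta$ and $p_j-c_j=\kb(N-j)\Delta$, so
\eqref{eq:feasible} holds. For $f\equiv1$,
\begin{equation}\label{eq:uniformfield}
\begin{aligned}
G^B_j&=k\Delta_jc_j-(v_{j+1}-p_{j+1})(c_{j+1}-c_j),\\
G^S_j&=(p_j-c_j)(v_{j+1}-v_j)-\kb\Delta_j(1-v_{j+1}),
\end{aligned}
\end{equation}
and both vanish on substitution.
\end{proof}

%=====================================================================
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
%=====================================================================

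The proof combines two lemmas, which also serve for the algorithm. The first is
a form of the classical variation-diminishing property.

An \emph{alternation} of $\xi\in\R^d$ is an increasing sequence of indices along
which the entries of $\xi$ are nonzero and alternate in sign. Let $\ell^+(\xi)$
and $\ell^-(\xi)$ be the largest lengths of alternations that begin with a
positive and with a negative entry, or zero if there is none. Call $\xi'$ an
\emph{elementary change} of $\xi$ if the two agree except at one index $i$, and
$\xi'_i$ is zero or has the sign of one of $\xi_{i-1},\xi_i,\xi_{i+1}$.

\begin{lemma}[Sign changes]\label{lem:signs}
\leavevmode
\begin{enumerate}
\item[(a)] An elementary change increases neither $\ell^+$ nor $\ell^-$.
\item[(b)] If $\ell^+(\xi(t))$ and $\ell^-(\xi(t))$ are weakly decreasing in a
real or integer time $t$, then $\xi_1(t)\ge0$ for all large $t$, or
$\xi_1(t)\le0$ for all large $t$.
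\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an alternation of $\xi'$. It is an alternation of $\xi$ with the same
signs, unless it contains $i$ and $\xi_i$ does not have the sign of $\xi'_i$. In
that case a neighbor $i'=i\pm1$ has this sign. The index $i'$ is not in the
alternation, because it would stand next to $i$ there with an equal sign.
Replacing $i$ by $i'$ gives an alternation of $\xi$ with the same signs.

(b) Both counts are nonnegative integers, so they are eventually constant. If
$\xi_1>0$, the index $1$ can be put in front of every alternation that begins
with a negative entry, and hence $\ell^+>\ell^-$. Likewise $\xi_1<0$ implies
$\ell^->\ell^+$. Once the counts are constant, at most one of these cases occurs.
\end{proof}

\begin{lemma}[Propagation]\label{lem:propagation}
Let \textup{(A1)} and \textup{(G2)} hold, and let $z(t)\in\cK_P$ for large real
or integer $t$, where $P\subseteq P_0$ has $N\ge2$ prices. Suppose that $c_1(t)$
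converges. Suppose also that whenever a free cutoff converges, its component of
$G(z(t))$ tends to zero. Then $z(t)$ converges to a rest point.
\end{lemma}

\begin{proof}
We mark limits by a star.

\emph{Step 1: convergence.} The cutoffs $v_1=p_1$ and $c_1$ converge. Suppose
that $v_i$ and $c_i$ converge for $i\le j$, where $j<N$. Then $G^S_j\to0$. Since
$q_j-c_j\ge\kb\Delta_j$, the quantity $X(v_{j+1},c_j)$ converges. The function
$X$ is continuous and strictly decreasing in its first argument, so $v_{j+1}$
converges. Hence $G^B_j\to0$.

Suppose that $v^*_{j+1}=p_{j+1}$. Then $G^B_j\to0$ gives
$k\Delta_jY(v^*_{j+1},c^*_j)=0$. So $c^*_1=\dots=c^*_j=0$, and $\tau=0$. The
limits of $G^S_1,\dots,G^S_j$ now give
$X(v^*_{i+1},0)=(p_i/q_i)X(v^*_i,0)$ for $i\le j$. Their product is the first
equation of \eqref{eq:degenerate} for the menu $\{p_1,\dots,p_{j+1}\}$, contrary
to (G2). Therefore $v^*_{j+1}>p_{j+1}$. It follows from $G^B_j\to0$ that
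$Y(v_{j+1},c_{j+1})$ converges, and so does $c_{j+1}$. By induction
$z(t)\to z^*$ with $G(z^*)=0$.

\emph{Step 2: the limit is feasible.} The weak forms of the inequalities
\eqref{eq:feasible} pass to the limit. We have
\[
Y(v^*_{j+1},c^*_j)=\frac{v^*_{j+1}-p_{j+1}}{v^*_{j+1}-q_j}\,Y(v^*_{j+1},c^*_{j+1}),
\]
and the fraction lies in $(0,1)$ by Step~1. Downward induction from
$c^*_N=p_N>0$ gives $0<c^*_j<c^*_{j+1}$.

If $c^*_j=p_j$ for some $j<N$, then $G^S_j=0$ gives
$v^*_{j+1}=\dots=v^*_N=1$ and $\tau=0$. The displayed equations for
$j,\dots,N-1$ then multiply to the second equation of \eqref{eq:degenerate} for
the menu $\{p_j,\dots,p_N\}$. Hence $c^*_j<p_j$. Now $G^S_j=0$ and upward
induction from $v^*_1=p_1<1$ give $v^*_j<v^*_{j+1}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} The field in \eqref{eq:GF} is continuously differentiable on
$[0,1]^{2N-2}$. At a state with $c_j=p_j$ and $j<N$ we have $G^S_j<0$. At a
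state with $v_{j+1}=p_{j+1}$ we have $G^B_j>0$. So the solution is unique and
stays in $\cK_P$ until one of the strict inequalities that define $\cK_P$
becomes an equality. At that time a price is abandoned.

Withdrawal preserves the weak forms of these inequalities, and the only price
of a one-price menu is never abandoned. Repeated withdrawal therefore ends in a
state on a nonempty menu. There are fewer than $|P_0|$ withdrawals in total.

\emph{(ii)} Consider the times after the last withdrawal, and assume $N\ge2$.

\emph{Step 1: the first cutoff converges.} The vector $\xi=\Sigma\dot z$ solves
$\dot\xi=A(t)\xi$, where $A(t)$ is the Jacobian of the weighted field,
conjugated by $\Sigma$. Each weight depends only on its own cutoff. By
\eqref{eq:jacobian}, $A(t)$ is therefore continuous and tridiagonal, with
nonnegative off-diagonal entries.

Fix $t<t'$ and put $h=(t'-t)/n$. Starting from $\xi(t)$, perform $n$ sweeps,
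numbered $l=0,\dots,n-1$. In sweep $l$, apply
$\xi_i\gets\xi_i+h\,(A(t+lh)\xi)_i$ to the coordinates one after another. For
large $n$, each update is a nonnegative combination of $\xi_{i-1}$, $\xi_i$ and
$\xi_{i+1}$, so it is an elementary change. A sweep is the matrix
$I+hA(t+lh)+O(h^2)$, so the result $\xi^{(n)}$ converges to $\xi(t')$. Every
alternation of $\xi(t')$ is thus an alternation of $\xi^{(n)}$, with the same
signs, for large $n$. Lemma~\ref{lem:signs}(a) gives
$\ell^\pm(\xi(t'))\le\ell^\pm(\xi(t))$. By Lemma~\ref{lem:signs}(b), $c_1$ is
eventually monotone, and so it converges.

\emph{Step 2: all cutoffs converge.} The velocity $\dot z$ is Lipschitz in time.
If a cutoff converges, its velocity therefore tends to zero. The weights are
bounded away from zero, so its component of $G$ tends to zero as well.
Lemma~\ref{lem:propagation} shows that $z(t)$ converges to a rest point, which is
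an equilibrium by Proposition~\ref{prop:equilibrium}. All pairs with $v>p_1$
and $c<c^*_1$ trade.
\end{proof}

%=====================================================================
\section{Proofs for Section~\ref{sec:selection}}\label{app:selection}
%=====================================================================

We use the Perron--Frobenius theorem in the following form, with vector
inequalities read entrywise. Let $M$ have nonnegative off-diagonal entries. The
largest real part of its eigenvalues is itself an eigenvalue, the \emph{Perron
eigenvalue}. It has a positive eigenvector if $M$ is irreducible. If $u>0$ and
$Mu>\theta u$, the Perron eigenvalue exceeds $\theta$. If $u>0$ and
$Mu<\theta u$, it is less than $\theta$. In particular, at a rest point with
$N\ge2$ there is $u>0$ with $Ju=\lambda u$.

The next lemma is a standard part of stable-manifold theory.

\begin{lemma}[Unstable fixed points]\label{lem:null}
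Let $T$ be a continuously differentiable map from an open subset of $\R^d$ to
$\R^d$. Let $Z$ be a set of fixed points at which $DT$ has an eigenvalue of
modulus greater than one. There is a null set $W$ such that every orbit that
converges to a point of $Z$ enters $W$.
\end{lemma}

\begin{proof}
Fix $z\in Z$ and put $A=DT(z)$. Split $\R^d=E\oplus F$ into the invariant
subspaces for the eigenvalues of modulus at most one and greater than one.
Choose norms with $|Ae|\le a|e|$ on $E$ and $|Ae|\ge b|e|$ on $F$, where $1<a<b$,
and use their maximum on $\R^d$. On a small open ball $U$ around $z$, the map
$T-A$ has a Lipschitz constant $\epsilon<(b-a)/2$.

Suppose that two orbits stay in $U$ and that their difference $\delta$ satisfies
$|\delta_F|\ge|\delta_E|$ at some time. One step later the $F$-component has norm
at least $(b-\epsilon)|\delta_F|$, and the $E$-component has norm at most
$(a+\epsilon)|\delta_F|$. So the inequality persists and $|\delta_F|$ grows
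geometrically, which forces $\delta=0$. The points whose orbits stay in $U$ thus
form a Lipschitz graph over a subset of $E$. This set is null, because
$F\ne\{0\}$. Countably many such balls cover $Z$. Let $W$ be the union of their
null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}(a)]
\emph{Step 1: the weights do not affect stability.} At a rest point, the
Jacobian of \eqref{eq:GF} is similar to $DJ$, where $D$ is the diagonal matrix of
weights. Since $DJu=\lambda Du$, its Perron eigenvalue is positive if
$\lambda>0$ and negative if $\lambda<0$. The second case gives the converse
claim in (a).

We prove by induction on $N$ that the set $Z_P$ of states on $P\subseteq P_0$
with an unstable limit is null. For $N=1$ it is empty. Let $N\ge2$ and
$d=2N-2$. Extend the field of \eqref{eq:GF} from $[0,1]^d$ to a compactly
supported, continuously differentiable field on $\R^d$, with flow $\Phi_t$.

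\emph{Step 2: solutions that keep the menu.} By Step~1, Lemma~\ref{lem:null}
applies to $T=\Phi_1$ and the unstable rest points on $P$. The states in $Z_P$
whose solutions keep the menu lie in $\bigcup_n\Phi_{-n}(W)$, which is null.

\emph{Step 3: solutions that lose a price.} Such a solution leaves $\cK_P$
through one of the hyperplanes
\[
c_1=\tau,\qquad v_N=1-\tau,\qquad v_j=v_{j+1},\qquad c_{j-1}=c_j\qquad(2\le j\le N-1).
\]
The points that lie on two of them have $(d-1)$-dimensional measure zero. At an
exit point on exactly one of them, exactly one price is withdrawn. The new
state, on a menu $P'$, is obtained by omitting two coordinates. These are
$(c_1,v_2)$ in the first case, $(c_{N-1},v_N)$ in the second, and $(v_j,c_j)$ in
the others.

In each case an omitted coordinate occurs in the equation of the hyperplane.
The omission is therefore an affine map of the hyperplane onto $\R^{d-2}$. By
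induction, the preimage of $Z_{P'}$ has $(d-1)$-dimensional measure zero. So the
exit points of solutions from $Z_P$ lie in a subset $H$ of the hyperplanes that
has $(d-1)$-dimensional measure zero. Their initial states lie in the image of
$H\times[0,\infty)$ under the locally Lipschitz map $(z,t)\mapsto\Phi_{-t}(z)$.
This image is null in $\R^d$.
\end{proof}

For the remaining proofs, fix a rest point and write, for $1\le j<N$,
\[
a_j=v_{j+1}-q_j,\qquad b_j=q_j-c_j,\qquad m_j=v_{j+1}-v_j,\qquad n_j=c_{j+1}-c_j .
\]
Reflection exchanges $(a_j,m_j)$ with $(b_{N-j},n_{N-j})$. Let
$\omega=\min f/\max f$, and let $L$ bound the absolute values of both partial
derivatives of $\log f$.

\begin{lemma}[Adjacent prices]\label{lem:pair}
At every rest point and for $1\le j<N$,
\begin{gather}
m_j\le a_j/k,\qquad n_j\le b_j/\kb,\label{eq:upper}\\
\omega\le\frac{k\Delta_j\,c_{j+1}}{a_jn_j}\le\frac1\omega,\qquad
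\omega\le\frac{\kb\Delta_j\,(1-v_j)}{b_jm_j}\le\frac1\omega.\label{eq:balance}
\end{gather}
If the rest point is stable, then also
\begin{equation}\label{eq:pair}
\omega^2a_jb_j\le(1+2L)^2\,m_jn_j .
\end{equation}
\end{lemma}

\begin{proof}
Feasibility gives $a_j\ge k\Delta_j$ and
$m_j\le v_{j+1}-p_j=a_j+\kb\Delta_j\le a_j/k$. Put
$I(v)=\int_{c_j}^{c_{j+1}}f(v,s)\,ds$. The equation $G^B_j=0$ reads
$a_jI(v_{j+1})=k\Delta_jY(v_{j+1},c_{j+1})$. Bounding $f$ in both integrals gives
the first part of \eqref{eq:balance}. The second parts of \eqref{eq:upper} and
\eqref{eq:balance} follow by reflection.

Next we bound the diagonal of $J$. With $v=v_{j+1}$ we have
$G^B_j=k\Delta_jY(v,c_j)-(v-p_{j+1})I(v)$. The two terms are equal at a rest
point, and $|I'|\le LI$ and $|Y_v|\le LY$. Hence
\[
d_B:=-\frac{\partial G^B_j}{\partial v_{j+1}}\le I+2L(v-p_{j+1})I\le(1+2L)\,n_j\max f .
\]
By reflection, $d_S:=-\partial G^S_j/\partial c_j\le(1+2L)\,m_j\max f$.

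If the rest point is stable, then $Ju\le0$. Let $u_S$ and $u_B$ be the entries of
$u$ at $c_j$ and $v_{j+1}$. In these two rows, drop the nonnegative terms that
involve other entries. By \eqref{eq:jacobian},
\[
a_jf(v_{j+1},c_j)\,u_S\le d_B\,u_B,\qquad b_jf(v_{j+1},c_j)\,u_B\le d_S\,u_S .
\]
The left-hand sides are positive. Multiplying the two inequalities gives
\eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}(b)]
The claims are trivial for $N=1$, so let $N\ge2$. Put
\[
\kappa=\frac{k\kb\,\omega^2}{(1+2L)^2}\le\frac14,\qquad
\rho=1-\kappa,\qquad\sigma=\frac{\kappa^2}2,\qquad K=\frac1{\kappa\sigma}.
\]
These constants are invariant under reflection.

\emph{Step 1: pooling intervals are comparable to margins.} Inserting
\eqref{eq:upper} into \eqref{eq:pair} gives
\begin{equation}\label{eq:lower}
m_j\ge\frac\kappa k\,a_j\ge\kappa a_j,\qquad n_j\ge\frac\kappa{\kb}\,b_j\ge\kappa b_j .
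\end{equation}

\emph{Step 2: the extreme types pool.} By \eqref{eq:lower},
$c_2\ge c_1+\kappa(q_1-c_1)\ge\kappa p_1$. By \eqref{eq:balance},
\eqref{eq:upper} and \eqref{eq:lower},
\[
\frac{c_2}{1-p_1}\ge\omega^2\,\frac{\kb}k\cdot\frac{a_1}{m_1}\cdot\frac{n_1}{b_1}
\ge\omega^2\kappa\ge\kappa^2 .
\]
One of $p_1$ and $1-p_1$ is at least $\frac12$, so $c_2\ge\sigma$. By reflection,
$v_{N-1}\le1-\sigma$. This proves the last claim of (b). Since
$k\omega\ge\kappa$, it also turns \eqref{eq:balance} into
\begin{equation}\label{eq:gap}
\Delta_j\le Ka_jn_j\qquad(1\le j<N).
\end{equation}

\emph{Step 3: margins decay geometrically.} Let $3\le j\le N-1$. By
\eqref{eq:lower} and \eqref{eq:gap},
\[
v_j-p_j=a_j+\kb\Delta_j-m_j\le a_j(\rho+Kn_j)\le\rho\,a_j\,e^{2Kn_j}.
\]
The equation $G^B_{j-1}=0$ and the bound $c_{j-1}\ge\sigma$ give
\[
a_{j-1}=(v_j-p_j)\,\frac{Y(v_j,c_j)}{Y(v_j,c_{j-1})}
\le(v_j-p_j)\Bigl(1+\frac{n_{j-1}}{\omega\sigma}\Bigr)\le(v_j-p_j)\,e^{Kn_{j-1}}.
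\]
Thus $a_{j-1}\le\rho\,a_j\exp(2Kn_j+Kn_{j-1})$. We iterate this, using
$a_{N-1}\le1$ and $\sum_jn_j\le1$, and then reflect. The result is
\[
a_j\le e^{3K}\rho^{N-1-j}\quad(2\le j\le N-1),\qquad
b_j\le e^{3K}\rho^{\,j-1}\quad(1\le j\le N-2).
\]

\emph{Step 4: conclusion.} The first two bounds of \eqref{eq:decay} follow from
Step~3 and \eqref{eq:upper}. The remaining intervals $[v_N,1]$ and $[0,c_1]$ have
length at most one. For $2\le j\le N-2$, \eqref{eq:gap} and \eqref{eq:upper} give
$\Delta_j\le Ka_jb_j/\kb\le(K/\kb)\,e^{6K}\rho^{N-2}$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:ladder}]
By \eqref{eq:uniformfield}, the row of $J/\Delta$ for $v_{j+1}$ has the entries
$k(j+1)$, $-(1+\kb)$ and $kj$ at $c_j$, $v_{j+1}$ and $c_{j+1}$. The row for $c_j$
has the entries $\kb(N-j)$, $-(1+k)$ and $\kb(N-j+1)$ at $v_j$, $c_j$ and
$v_{j+1}$. The numbers $e_j=\binom{N-2}{j-1}$, with $e_0=e_N=0$, satisfy
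\[
(j+1)e_j+je_{j+1}=Ne_j=(N-j)e_{j-1}+(N-j+1)e_j .
\]
Consider the vectors with entries $se_j$ at $c_j$ and $re_j$ at $v_{j+1}$. The
matrix $J/\Delta$ preserves them and acts on $(s,r)$ as
\[
\begin{pmatrix}-(1+k)&\kb N\\ kN&-(1+\kb)\end{pmatrix}.
\]
The positive eigenvector of this matrix gives a positive eigenvector of $J$, so
its larger eigenvalue is $\lambda/\Delta$. The trace is negative. Hence
$\lambda\le0$ if and only if the determinant $2+k\kb-k\kb N^2$ is nonnegative.
For $k=\frac12$ the larger eigenvalue is $(N-3)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
\emph{(a)} \emph{Idea.} Stability keeps the mass of sellers below a price within
a factor four of the mass of buyers above it. It also forces this ratio to more
than double at each interior price. So there is room for only a few prices.

\emph{Step 1: balance.} Let $N\ge2$ and $x_j=1-v_j$. Here $\omega=1$ and $L=0$,
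so Lemma~\ref{lem:pair} gives $c_{j+1}/x_j=a_jn_j/(b_jm_j)$ and
$a_jb_j\le m_jn_j$. Hence
\begin{equation}\label{eq:squares}
x_j\Bigl(\frac{a_j}{m_j}\Bigr)^2\le c_{j+1},\qquad
c_{j+1}\Bigl(\frac{b_j}{n_j}\Bigr)^2\le x_j\qquad(1\le j<N).
\end{equation}
Both fractions are at least $\frac12$ by \eqref{eq:upper}. Thus $x_1\le4c_2$ and
$c_N\le4x_{N-1}$.

\emph{Step 2: growth at an interior price.} Fix $2\le j\le N-1$, and consider the
positive numbers
\[
\alpha=v_j-p_j,\qquad\gamma=p_j-c_j,\qquad
\mu=\frac{m_j}{x_{j+1}},\qquad\nu=\frac{n_{j-1}}{c_{j-1}}.
\]
By \eqref{eq:uniformfield}, $\Delta_j=2\gamma\mu$ and $\Delta_{j-1}=2\alpha\nu$.
So $a_j=m_j+\alpha-\gamma\mu$ and $c_{j+1}\le p_{j+1}=c_j+\gamma(1+2\mu)$. Apply
$r^2\ge2r-1$ in the first inequality of \eqref{eq:squares}, and use
$x_j/m_j=(1+\mu)/\mu$. This gives the first of the inequalities
\begin{align*}
x_j+2(1+\mu)\Bigl(\frac\alpha\mu-\gamma\Bigr)&\le c_j+\gamma(1+2\mu),\\
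c_j+2(1+\nu)\Bigl(\frac\gamma\nu-\alpha\Bigr)&\le x_j+\alpha(1+2\nu),
\end{align*}
and the second is its reflection. Their sum is
\[
\alpha\Bigl(\frac2\mu-1-4\nu\Bigr)+\gamma\Bigl(\frac2\nu-1-4\mu\Bigr)\le0 .
\]
One of the brackets is nonpositive. If it is the first, then
$\nu\ge\frac1{2\mu}-\frac14$, and
\[
\frac{x_j}{x_{j+1}}\cdot\frac{c_j}{c_{j-1}}=(1+\mu)(1+\nu)
\ge\frac54+\frac{3\mu}4+\frac1{2\mu}\ge\frac54+\sqrt{\frac32}>2 .
\]
The other case gives the same bound with $\mu$ and $\nu$ exchanged.

\emph{Step 3: counting.} Let $N\ge5$. Multiplying over $j=3,\dots,N-2$ and using
Step~1,
\[
2^{N-4}<\frac{x_3}{x_{N-1}}\cdot\frac{c_{N-2}}{c_2}
\le\frac{x_1}{c_2}\cdot\frac{c_N}{x_{N-1}}\le16 .
\]
Hence $N\le7$.

\emph{Step 4: distance.} For $N\ge2$, the bounds $a_1b_1\le m_1n_1\le2a_1n_1$ give
$p_1<c_1+b_1\le2c_2$. With $1-p_1\le4c_2$ this yields $c_2>\frac16$. So for every
$N$ the seller's strategy takes at most two values on $[0,\frac16]$. The linear
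strategy covers an interval of length $\frac19$ there. Some point of that
interval is at distance at least $\frac1{36}$ from both values.

\emph{(b)} We perturb a zero of $G$ on the boundary of the feasible set. In units
of $1/178$, let
\[
p=(58,62,89,116,120),\quad c=(0,32,80,116,120),\quad v=(58,62,98,146,178).
\]
These data are invariant under reflection, and \eqref{eq:uniformfield} gives
$G=0$. Since $v_2=p_2$ and $c_4=p_4$, the rows of $J$ for $(c_1,v_2)$ involve only
these two cutoffs, and the same holds for $(c_4,v_5)$. The eigenvalues of $J$ are
therefore those of three diagonal blocks. In the same units these are
\[
E=\begin{pmatrix}-4&60\\2&-32\end{pmatrix},\qquad
\begin{pmatrix}-36&43.5&0&0\\22.5&-48&9&0\\0&9&-48&22.5\\0&0&43.5&-36\end{pmatrix},
\]
and the reflection of $E$. The matrix $E$ has negative trace and determinant $8$.
The middle block maps $(3,2,2,3)$ to a negative vector. So all eigenvalues are
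negative.

Now raise $p_1$ and lower $p_5$ by $\epsilon$, keeping $v_1=p_1$ and $c_5=p_5$. By
the implicit function theorem, the zero of $G$ moves differentiably in
$\epsilon$. At $\epsilon=0$, the derivative of $(G^S_1,G^B_1)$ in $p_1$ is $(4,0)$.
Hence $(c_1,v_2)$ moves with velocity $-E^{-1}(4,0)^\top=(16,1)^\top$. For small
$\epsilon>0$ we get $c_1>0$ and $v_2>p_2$, and by reflection $v_5<1$ and $c_4<p_4$.
The other inequalities on free cutoffs in \eqref{eq:feasible} are strict at
$\epsilon=0$. The perturbed zero is thus a rest point, and $\lambda<0$ by
continuity.

The last sentence of the corollary follows from Theorem~\ref{thm:selection}(a).
\end{proof}

%=====================================================================
\section{Proof of Theorem~\ref{thm:discrete}}\label{app:discrete}
%=====================================================================

We use three classical facts about $\Iso_w(\zeta)$ \citep[Chapter~1]{bbbb72}.
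First, its entries are the successive slopes of the greatest convex minorant of
the points $\bigl(\sum_{i\le j}w_i,\sum_{i\le j}w_i\zeta_i\bigr)$, $0\le j\le N$.
Second, on each maximal block of indices where it is constant, it equals the
weighted mean of $\zeta$ over the block. Third, its $j$th entry is
$\max_{i\le j}\min_{l\ge j}$ of the weighted mean of $\zeta_i,\dots,\zeta_l$.

\begin{proof}
Statements about the buyer's half of a round transfer to the seller's half by
reflection.

\emph{(a)} The vector $\zeta=v+h_B(\hat v-v)$ has $\zeta_1=p_1$ and $\zeta_j>p_j$
for $j\ge2$. By the max--min formula, its projection has the same two
properties. So $p_1$ is not abandoned. Withdrawal keeps the highest price of
each block whose value is below $1-\tau$, and the result is a state.

A buyer of value $v$ earns $vy_j-T_j$ from the bid $p_j$, where
$T_j=\sum_{i\le j}(y_i-y_{i-1})\hat v_i$ and $j=0$ stands for abstention. This is
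maximal at the vertex of the convex minorant of the points $(y_j,T_j)$ at which
the slope passes $v$. Bids outside $P$ do no better, as in
Proposition~\ref{prop:equilibrium}. So the update with $h_B=1$ is a best
response. For $\tau=0$, the withdrawal that follows removes only prices that the
buyer does not use, and it leaves her strategy unchanged.

\emph{(b)} The menu is eventually constant, and we may assume that it has $N\ge2$
prices. From then on all blocks are singletons and no entry is clipped. A round
is then the map $T$ given by
\[
v\gets(1-h_B)v+h_B\hat v(c),\qquad\text{followed by}\qquad
c\gets(1-h_S)c+h_S\hat c(v).
\]
Let $z^t$ be the state at the start of round $t$, and $\xi^t=\Sigma(z^{t+1}-z^t)$.
Carry out $T$ one cutoff at a time, on both $z^t$ and $z^{t+1}$. This transforms
$\xi^t$ into $\xi^{t+1}$ one entry at a time.

Each of these steps is an elementary change. Indeed, by \eqref{eq:targets},
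$\hat v_{j+1}$ is an increasing function of $y_j/y_{j+1}$. If the new $v_{j+1}$ is
larger in one of the two states, then that state had a larger $v_{j+1}$, a larger
$c_j$, or a smaller $c_{j+1}$. After multiplication by $\Sigma$, this is the
required condition on signs. By Lemma~\ref{lem:signs}, $c_1^t$ is eventually
monotone, and so it converges.

If $v^t_{j+1}$ converges, then $\hat v_{j+1}(c^t)-v^t_{j+1}\to0$, and
$G^B_j(z^t)\to0$ by \eqref{eq:natural}. If $c^t_j$ converges, then
$\hat c_j(v^{t+1})-c^{t+1}_j\to0$, and $G^S_j(z^{t+1})\to0$.
Lemma~\ref{lem:propagation} completes the proof of (b).

\emph{(c)} \emph{Step 1: unstable rest points expand.} At a rest point, let $M$ be
the Jacobian of the targets \eqref{eq:targets}, conjugated by $\Sigma$. It is
nonnegative, and $J=D(M-I)$ with a positive diagonal matrix $D$ by
\eqref{eq:natural}. If $\lambda>0$, then $Mu>u$. Write $u=(u_c,u_v)$, and let
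$M_B$ and $M_S$ be the blocks of $M$ for $\hat v$ and $\hat c$. Then $M_Bu_c>u_v$
and $M_Su_v>u_c$. The nonnegative matrix $\Sigma\,DT\,\Sigma$ maps $u$ to the
vector with the parts
\[
u'_v=(1-h_B)u_v+h_BM_Bu_c>u_v,\qquad u'_c=(1-h_S)u_c+h_SM_Su'_v>u_c .
\]
So $DT$ has an eigenvalue greater than one. For $h_B=h_S=1$, the same holds for
the derivative of the map $c\mapsto\hat c(\hat v(c))$, because $M_SM_Bu_c>u_c$.

\emph{Step 2: the case $h_B,h_S<1$.} By (b), Step~1 and Lemma~\ref{lem:null}, an
orbit with an unstable limit enters a null subset of some $\cK_P$ with
$|P|\ge2$. It suffices to show that preimages of null sets under a half round
are null.

Partition $\cK_P$ into finitely many pieces, according to the blocks of the
projection and the prices that survive. On each piece, the buyer's half round
agrees with a map that is continuously differentiable on the open set of
strictly ordered cutoffs. This map copies the seller's cutoffs that remain
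free. Each new free cutoff of the buyer is a weighted mean of
$(1-h_B)v_i+h_B\hat v_i$ over a block, where the weights and $\hat v$ depend only
on $c$. Its derivative in any $v_i$ of the block is positive, and no other output
depends on that $v_i$. The derivative of the map is therefore surjective.
Preimages of null sets under such a map are null.

\emph{Step 3: the case $h_B=h_S=1$.} Now the buyer's update depends only on $c$,
and the seller's only on $v$. We regard the half rounds as maps $c\mapsto v$ and
$v\mapsto c$, and apply Lemma~\ref{lem:null} to $c\mapsto\hat c(\hat v(c))$. Again
it suffices to check that the derivative is surjective on each piece.

Let $1=l_1<\dots<l_{N'}$ be the indices of the surviving prices. By
\eqref{eq:targets}, $(y_i-y_{i-1})\hat v_i=p_iy_i-q_{i-1}y_{i-1}$. So the new
cutoff for the price $p_{l_{r+1}}$ is
\[
v'_{r+1}=\frac{\sum_{l_r<i\le l_{r+1}}(p_iy_i-q_{i-1}y_{i-1})}{y_{l_{r+1}}-y_{l_r}},
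\qquad\text{with}\qquad
\frac{\partial v'_{r+1}}{\partial y_{l_r}}=\frac{v'_{r+1}-q_{l_r}}{y_{l_{r+1}}-y_{l_r}}>0 .
\]
The sign holds because $v'_{r+1}$ is a mean of targets that exceed $p_{l_r+1}$.
Moreover $v'_{r+1}$ does not depend on $y_i$ for $i<l_r$. The derivative with
respect to $y_{l_1},\dots,y_{l_{N'-1}}$ is thus triangular with a nonzero
diagonal. Since $f_S>0$, the derivative with respect to $c$ is surjective. Hence
the initial seller cutoffs that lead to an unstable limit form a null set, and
so do the initial states.
\end{proof}

\end{document}
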